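# Private Offline Reinforcement Learning When the Behavior Policy Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private offline reinforcement learning (RL) hides the replacement of one trajectory in a fixed log. If the behavior policy learns from earlier patients, then replacing one patient also changes how all later patients are treated, and a pessimistic learner can reveal that change. We ask what it costs to hide the patient together with this influence.

Suppose that the logging policy chooses its action distributions from a known set $\mathcal P$ and records them. Let $R=\min_\nu\max_{p\in\mathcal P}\mathrm{KL}(\nu\|p)$. For uniformly covered tabular Markov decision processes (MDPs) of horizon $H$, we prove that the optimal number of trajectories under pure $\epsilon$-differential privacy is
$$\exp\Big(HR+\Theta\big(\sqrt{H\log(H/\epsilon)}\big)\Big).$$
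The exponent $R$ is the same for approximate and concentrated privacy. The lower bound holds even on instances where the logging policy never actually adapts. Without recorded probabilities, no amount of data suffices in general. If privacy is required only when the other patients follow the MDP, polynomially many trajectories suffice.

**Contents.** 1 Introduction · 2 Problem Setup · 3 Results under arbitrary patients · 4 Results under Markov patients · 5 Tightness of our results · 6 A worked example · 7 Conclusion and future works · Appendices A–G

## 1 Introduction

Offline RL learns a treatment policy from the records of past patients. Qiao and Wang (2022) showed that this can be done with differential privacy (DP), at the price of a lower order term in the sub-optimality. They explain the guarantee by comparing two worlds which differ in one user, and they stress that it needs no distributional assumption.

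Their data come from a fixed behavior policy, so two worlds that differ in one patient have logs that differ in one record. But doctors learn from their patients. After one adverse reaction, a hospital may prescribe a drug less often to everyone who follows, and the two logs may then differ almost everywhere. Pessimistic algorithms are especially exposed, because they favor the actions that the hospital used most (Example 2.5).

The analyst arrives after the data have been collected and cannot make the hospital behave privately. This leads to our question.

> *Can an offline learner hide a patient whose outcome changed the behavior policy, and how much data does it need?*

| Privacy must hold when the other patients are | Action probabilities recorded | Not recorded |
|---|---|---|
| arbitrary | $e^{HR+o(H)}$ (Corollary 5.3) | impossible in general (Theorem 5.4) |
| drawn from the MDP | $\mathrm{poly}(H)$ (Theorem 4.1) | $\mathrm{poly}(H)$ (Theorem 4.1) |

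*Table 1: Trajectories needed to learn a near-optimal policy privately when the behavior policy may adapt. In every cell, accuracy is required only on a uniformly covered MDP.*

**Our contributions.** We have three main results.

- We give an algorithm, DP-TPVI, that satisfies pure DP for every adaptive behavior policy with action distributions in $\mathcal P$. It has an instance-dependent sub-optimality bound.
- We prove that the logarithm of its sample complexity has the exact optimal first order term, and the optimal second order term up to a constant factor. In this setting privacy multiplies the *leading* $1/\sqrt n$ error by a factor exponential in $H$.
- We establish the remaining cells of Table 1. They show that the exponential price comes from requiring privacy without distributional assumptions.

**Related work.** Existing private offline RL protects a record in a given dataset (Qiao and Wang, 2022; Rio et al., 2024; Cong et al., 2026). Private online RL accounts for a user's influence on later users, but there the algorithm controls data collection (Vietri et al., 2020; Qiao and Wang, 2023; He and Zhou, 2026). Madhow et al. (2023) study offline evaluation from adaptive logs without privacy.

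It is known that record-level DP need not hide a person who affects other records (Kifer and Machanavajjhala, 2011; Tschantz et al., 2020), and that data-dependent sampling can degrade privacy (Bun et al., 2022). To our knowledge, the cost of repairing this after collection has not been determined for RL. Appendix B credits the tools we use.

**A remark on technical novelty.** The curse of horizon in importance sampling is normally avoided by using the Markov property (Liu et al., 2018). We show that a private learner cannot avoid it, even on Markov data. The proof passes through non-Markov populations, and alternates between changing one patient and changing responses that the current behavior policy almost never elicits. The second order term comes from a potential argument that builds history-dependent behavior policies with very small common overlap. For the upper bound, a second moment argument obtains *pure* DP from a rejection sampler that is only approximately correct.

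## 2 Problem Setup

**Markov decision process.** There are $S\ge2$ states, $A\ge2$ actions and $H$ steps. The rewards $r_h(s,a)\in[0,1]$ are known, while the initial law $d_1$ and the kernels $P_h$ are not. A policy $\pi$ has value $v^\pi$ and occupancies $d_h^\pi(s,a)$, and $v^\star=\max_\pi v^\pi$. Let $\mathcal C_h$ be the set of pairs $(s,a)$ that some policy reaches at step $h$. Logarithms are natural.

**Patients.** Following Vietri et al. (2020), a patient is a response tree $u:\bigcup_{h=0}^H\mathcal A^h\to\mathcal S$. Here $u(a_1,\dots,a_h)$ is her state after the treatments $a_1,\dots,a_h$. For an MDP $M$, an *$M$-patient* is the random tree with $u(\emptyset)\sim d_1$ and $u(xa)\sim P_{|x|+1}(\cdot\mid u(x),a)$, using fresh randomness at each node.

**Loggers and the goal.** Patients $u^1,\dots,u^n$ are treated in order. At step $h$ of patient $t$, a *logger* selects a distribution $p_h^t\in\mathcal P$ as a function of everything observed so far, and draws $a_h^t\sim p_h^t$. Randomized selection rules are covered by conditioning on their seed.

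The log contains the states, the actions and the distributions $p_h^t$. A learner maps the log to a policy $\widehat\pi$. Its sub-optimality $v^\star-v^{\widehat\pi}$ is measured when the patients are independent $M$-patients.

### 2.1 Assumptions on the logger and the MDP

The public set $\mathcal P$ is a compact convex set of distributions on $\mathcal A$. It has at least two elements, and $p_{\min}:=\min_{p\in\mathcal P,a}p(a)>0$.

**Definition 2.1 (Radius).** The *radius* of $\mathcal P$ is
$$R=\min_{\nu}\max_{p\in\mathcal P}\mathrm{KL}(\nu\|p)>0,$$
where $\nu$ ranges over all distributions on $\mathcal A$. The minimizer $\nu$ is the *center*. We also set $B=\max_{p\in\mathcal P}\max_{a,a'}\log\frac{\nu(a)p(a')}{p(a)\nu(a')}$.

The center is unique and satisfies $\nu(a)\ge p_{\min}$ (Lemma G.2). We write $d_h^\nu$ for the occupancy of the policy that always samples from $\nu$.

**Assumption 2.2 (Uniform coverage).** Every policy, possibly history-dependent, whose action probabilities are all at least $p_{\min}$ has $d_h^\pi(s,a)\ge d_m$ for all $h$ and all $(s,a)\in\mathcal C_h$.

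Our lower bounds hold even under this strong assumption. Section 3 does not use it.

### 2.2 End-to-end differential privacy

Two laws are *$(\epsilon,\delta)$-close* if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. A mechanism is $(\epsilon,\delta)$-DP if inputs that differ in one entry give $(\epsilon,\delta)$-close outputs (Dwork et al., 2006). The case $\delta=0$ is pure DP.

**Definition 2.3 (End-to-end DP).** A learner is *$(\epsilon,\delta)$-end-to-end DP* if, for every logger, the mechanism $(u^1,\dots,u^n)\mapsto\widehat\pi$ is $(\epsilon,\delta)$-DP.

**Remark 2.4.** Only $\widehat\pi$ is published. For a logger that ignores earlier patients, ordinary record-level DP already gives the required inequality. Definition 2.3 asks that the same promise survive adaptation.

**Example 2.5 (Pessimism reveals the logger).** Take $H=1$, two equally likely states, two actions and $r\equiv1$. Suppose that the logger gives each later patient, with probability $0.9$, the action indexed by the first patient's initial state.

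Consider DP-APVI (Qiao and Wang, 2022, Algorithm 1). Its variance term vanishes here, so its penalty is inversely proportional to the noisy count of $(s,a)$. For large $n$ it selects the action with the larger noisy count. The true counts differ by $\Theta(n)$, and the noise does not grow with $n$. For any fixed privacy budget, the output therefore reveals the first patient's state with probability tending to one. This does not contradict their theorem, which concerns neighboring logs.

## 3 Results under arbitrary patients: DP-TPVI (Algorithm 1)

We first discard records, so that the survivors look as if they had been collected by the center $\nu$.

**Thinning.** Fix a target size $m\ge1$ and let $\gamma=m/n$. Let $Z_t$ be the sequence of states and actions of patient $t$ with probability
$$\min\Big\{1,\ \gamma\prod_{h=1}^H\frac{\nu(a_h^t)}{p_h^t(a_h^t)}\Big\},\tag{1}$$
and let $Z_t=\bot$ otherwise. These coins are independent given the log. For a tolerance $\zeta\in(0,1/16]$, we require
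$$n\ \ge\ 2m\exp\Big(HR+B\sqrt{\tfrac H2\log\tfrac m\zeta}\Big).\tag{2}$$

**Theorem 3.1.** *Assume (2). Let $\mathcal B$ be an algorithm on lists of $n$ entries, each a trajectory or $\bot$.*

*(a) If $\mathcal B$ is $(\epsilon_0,\delta_0)$-DP, then $\mathcal B(Z_1,\dots,Z_n)$ is $(\epsilon_0,\ \delta_0+(1+e^{\epsilon_0})\zeta)$-end-to-end DP.*

*(b) If $\mathcal B$ is $(\log(1+\kappa),0)$-DP with $\kappa\le m^{-1/2}$, then $\mathcal B(Z_1,\dots,Z_n)$ is $(\gamma\kappa+4\sqrt\zeta,\ 0)$-end-to-end DP.*

The proof does not use finiteness of the state space, so the reduction also applies to learners with function approximation.

**Private model-based components.** Given noisy transition counts $\widetilde N$ and an error width $E$, define
$$\underline P_h(s'\mid s,a)=\frac{(\widetilde N_h(s,a,s')-E)_+}{\sum_{s''}(\widetilde N_h(s,a,s'')+E)_+},\qquad 0/0:=0.\tag{3}$$
Each row has mass at most one. The missing mass earns no further reward, which makes planning pessimistic.

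> **Algorithm 1: Thinned Pessimistic Value Iteration (DP-TPVI)**
>
> 1. **Input:** the log, a target size $m$, a budget $\epsilon\in(0,1]$ and a failure probability $\beta\in(0,1)$.
> 2. Set $\zeta=\min\{\epsilon^2/64,\beta/2\}$, $\kappa=\min\{m^{-1/2},\epsilon n/(2m)\}$, $\epsilon_0=\log(1+\kappa)$ and $\iota=\log(6HS^2A/\beta)$.
> 3. Thin the log by (1). Let $N_h(s,a,s')$ be the transition counts of the surviving records.
> 4. Obtain $\widetilde N$ by adding independent Laplace noise of scale $2H/\epsilon_0$ to every count.
> 5. Form (3) with $E=\sqrt{2m\iota}+\iota+2H\iota/\epsilon_0$, and set $\underline V_{H+1}=0$.
> 6. For $h=H,\dots,1$, set $\underline V_h(s)=\max_a\,(r_h+\underline P_h\underline V_{h+1})(s,a)$, and let $\widehat\pi_h(s)$ be a maximizer.
> 7. **Output:** $\widehat\pi$.

**Theorem 3.2.** *If (2) holds, DP-TPVI is $(\epsilon,0)$-end-to-end DP. For every logger and every MDP, with probability at least $1-\beta$, all policies $\pi$ satisfy*
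$$v^\pi-v^{\widehat\pi}\le 32SH^2\iota\Big(\frac1{\sqrt m}+\frac1{\epsilon n}\Big)\sum_{h=1}^H\sum_{(s,a)\in\mathcal C_h}\frac{d_h^\pi(s,a)}{d_h^\nu(s,a)}.$$

Both theorems are proved in Appendix C.

**Comparison to DP-APVI.** The additive $1/(\epsilon n)$ term of record-level privacy is still present. Coverage is now measured against the center $\nu$, because the actual behavior policy is itself sensitive. The effective sample size falls from $n$ to $m\approx ne^{-HR}$. We have not optimized the polynomial factors.

## 4 Results under Markov patients: DP-QPVI (Algorithm 2)

We next weaken the promise. A learner is *$(\epsilon,\delta)$-private in the Markov model* if the following holds for every logger, every position $i$ and every $M$ satisfying Assumption 2.2. When the other $n-1$ patients are independent $M$-patients, any two choices of patient $i$ give $(\epsilon,\delta)$-close outputs.

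Here the probability includes the draw of the other patients. This is a distributional guarantee in the style of Kifer and Machanavajjhala (2014).

> **Algorithm 2: Quota Pessimistic Value Iteration (DP-QPVI)**
>
> 1. Set $m=\lfloor(n-1)d_m/2\rfloor$, $\epsilon_0=\epsilon/2$ and $\iota=\log(6HS^2A/\beta)$.
> 2. For each $(h,s,a)$, keep its first $m$ visits, or all visits if there are fewer. Let $N_h(s,a,s')$ count their next states.
> 3. Run lines 4–7 of Algorithm 1.

**Theorem 4.1.** *Let $\epsilon\le1$, $m\ge1$ and $\delta=3HSA\,e^{-(n-1)d_m/8}$. DP-QPVI is $(\epsilon,\delta)$-private in the Markov model. Under Assumption 2.2, for every logger, with probability at least $1-\beta-\delta$,*
$$v^\star-v^{\widehat\pi}\le O\Big(SH^2\sqrt{\frac{\iota}{nd_m}}+\frac{SH^3\iota}{\epsilon nd_m}\Big).$$

The proof is in Appendix D. The algorithm never reads the action probabilities.

## 5 Tightness of our results

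Every hard MDP in this section has only two reachable states and satisfies Assumption 2.2 with $d_m=p_{\min}/4$.

In the first two theorems the logger is chosen before the learner, which may know it and need only be private for it. The logger looks at the first patient and changes its policy only if she starts in an exceptional state. That state has probability zero under the hard MDPs. **The learner therefore fails on i.i.d. trajectories from a fixed policy $p_0$, which can be any element of $\mathcal P$.**

**Theorem 5.1.** *Let $\epsilon>0$, $\delta\le e^{-A\epsilon}/(8A)$ and $2^H\ge A$. Let $0\le\ell\le H-2$ and $L=H-1-\ell$. For every $n$ there is a logger under which each $(\epsilon,\delta)$-end-to-end DP learner has, on some MDP,*
$$\mathbb E[v^\star-v^{\widehat\pi}]\ \ge\ \frac{e^{-2A\epsilon}}{48}\min\Big\{L,\ \sqrt{\frac{L\,e^{\ell R}}{An}}\Big\}.$$

With $\ell=H-2$, the coefficient of $1/\sqrt n$ is exponential in $H$, however large $n$ is. With $\ell=\lceil H/2\rceil$, polynomially many trajectories leave sub-optimality $\Omega(H)$.

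The square root term in (2) is also necessary.

**Theorem 5.2.** *There are $c,H_0>0$, depending only on $\mathcal P$, with the following property. Let $H\ge H_0$, $e^{-H/2}\le\epsilon\le1$ and*
$$\log n\le HR+c\sqrt{H\log(H/\epsilon)}.$$
*Then there is a logger under which each $(\epsilon,0)$-end-to-end DP learner has $\mathbb E[v^\star-v^{\widehat\pi}]\ge\sqrt H$ on some MDP.*

Fix $\mathcal P$, $S$, an accuracy $\alpha>0$ and $0<d_m\le p_{\min}/4$. Let $n^\star$ be the least $n$ at which some end-to-end private learner has expected sub-optimality at most $\alpha$ for all loggers and all MDPs satisfying Assumption 2.2.

**Corollary 5.3.** *Under pure DP, as $H\to\infty$ and uniformly in $e^{-H/2}\le\epsilon\le1$,*
$$\log n^\star=HR+\Theta\big(\sqrt{H\log(H/\epsilon)}\big).$$
*Under $(\epsilon,\delta)$-DP with $\epsilon$ fixed and $\delta\le e^{-A\epsilon}/(8A)$, and under $\rho$-zero-concentrated DP (zCDP) with $\rho$ fixed,*
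$$HR-O(1)\le\log n^\star\le HR+O\big(\sqrt{H\log H}\big).$$

These three results are proved in Appendix E.

**Unknown behavior policies.** Qiao and Wang (2022) allow the behavior policy to be unknown. Call a learner *blind* if it sees only states and actions, and is told neither the logger nor its action probabilities.

**Theorem 5.4.** *Suppose $p,q\in\mathcal P$ satisfy $|p(a)-q(a)|\ge b\,(p(a)+q(a))$ for all $a$, where $b>0$. Let $\ell=\lceil12/b^2\rceil\le H-2$. For every $n$, each blind $(\epsilon,\delta)$-end-to-end DP learner has, on some MDP and under the fixed behavior policy $(p+q)/2$,*
$$\mathbb E[v^\star-v^{\widehat\pi}]\ \ge\ \frac{(H-1-\ell)\,\big(1-(1+e^\epsilon)\delta\big)}{2(1+e^{2\epsilon})}.$$

The proof is in Appendix F.

## 6 A worked example

Take two treatments, each prescribed with probability between $(1-b)/2$ and $(1+b)/2$. The center is uniform by symmetry, so
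$$R=-\tfrac12\log(1-b^2),\qquad B=\log\tfrac{1+b}{1-b}.$$

**A ten percent exploration floor.** For $b=0.8$ we get $n^\star=(5/3)^{H+o(H)}$. Exact rejection sampling would keep only a $5^{-H}$ fraction of the records, so the truncation in (1) is needed for the right exponent.

**How much adaptation is affordable.** The constants in Theorems 3.2 and 5.1 are explicit, so $b\le1/2$ may vary with $H$. For constant $\epsilon$ and $d_m=1/16$, the sample complexity is polynomial in $H$ if and only if $b=O(\sqrt{\log H/H})$.

## 7 Conclusion and future works

When the behavior policy can learn, distribution-free privacy brings the curse of horizon back to tabular offline RL. The exponent is the KL radius of the permitted action distributions. A data holder can avoid this cost by limiting adaptation or by accepting a guarantee that relies on the Markov model.

We have not determined the constant in the second order term, nor the order of that term under approximate DP. Our lower bounds use a worst-case logger. The cost for particular rules, such as Thompson sampling with an exploration floor, remains open.

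## References

- H. Asi, V. Raman, K. Talwar (2025). Faster rates for private adversarial bandits. arXiv:2505.21790.
- A. Azize, D. Basu (2023). Concentrated differential privacy for bandits. arXiv:2309.00557.
- A. Block, Y. Polyanskiy (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT.
- M. Bun, J. Drechsler, M. Gaboardi, A. McMillan, J. Sarathy (2022). Controlling privacy loss in sampling schemes: an analysis of stratified and cluster sampling. FORC.
- M. Bun, T. Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC.
- S. Chatterjee, P. Diaconis (2018). The sample size required in importance sampling. Ann. Appl. Probab.
- L. W. Cong, G. Gan, H. Qin, Z. Yan (2026). Privacy preserving reinforcement learning with one-sided feedback. arXiv:2605.18246.
- R. Cummings, K. Ligett, K. Nissim, A. Roth, Z. S. Wu (2016). Adaptive learning with robust generalization guarantees. COLT.
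- M. Dudík, D. Erhan, J. Langford, L. Li (2012). Sample-efficient nonstationary policy evaluation for contextual bandits. UAI.
- C. Dwork, F. McSherry, K. Nissim, A. Smith (2006). Calibrating noise to sensitivity in private data analysis. TCC.
- Y. He, X. Zhou (2026). Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049.
- P. Jajoo (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith (2011). What can we learn privately? SIAM J. Comput.
- D. Kifer, A. Machanavajjhala (2011). No free lunch in data privacy. SIGMOD.
- D. Kifer, A. Machanavajjhala (2014). Pufferfish: a framework for mathematical privacy definitions. ACM TODS.
- Q. Liu, L. Li, Z. Tang, D. Zhou (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. NeurIPS.
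- S. Madhow, D. Qiao, M. Yin, Y.-X. Wang (2023). Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv:2306.14063.
- T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović (2016). Offline evaluation of online reinforcement learning algorithms. AAAI.
- H. K. Mishra, M. Nussbaum, M. M. Wilde (2023). On the optimal error exponents for classical and quantum antidistinguishability. arXiv:2309.03723.
- H. Namkoong, R. Keramati, S. Yadlowsky, E. Brunskill (2020). Off-policy policy evaluation for sequential decisions under unobserved confounding. NeurIPS.
- S. Neel, A. Roth (2018). Mitigating bias in adaptive data gathering via differential privacy. ICML.
- D. Qiao, Y.-X. Wang (2022). Offline reinforcement learning with differential privacy. arXiv:2206.00810.
- D. Qiao, Y.-X. Wang (2023). Near-optimal differentially private reinforcement learning. AISTATS.
- A. Rio, M. Barlier, I. Colin, A. Thomas (2024). Differentially private deep model-based reinforcement learning. arXiv:2402.05525.
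- J. Spencer (1977). Balancing games. J. Combin. Theory Ser. B.
- M. C. Tschantz, S. Sen, A. Datta (2020). SoK: differential privacy as a causal property. IEEE S&P.
- G. Vietri, B. Balle, A. Krishnamurthy, Z. S. Wu (2020). Private reinforcement learning with PAC and regret guarantees. ICML.

## A Notation List

| Symbol | Meaning |
|---|---|
| $\mathcal P,\ p_{\min}$ | Permitted action distributions and their smallest entry |
| $R,\ \nu,\ B$ | Radius, center and range of the log-ratio (Definition 2.1) |
| $m,\ \gamma,\ \zeta$ | Target size, retention rate and tolerance |
| $\mathsf P_u,\ \mathsf Q_u$ | Actual and ideal laws of the thinned log |
| $p_1,\dots,p_I,\ w^\star$ | Distributions and weights that determine $R$ (Lemma G.2) |
| $\ell,\ L$ | Numbers of idle steps and of rewarded steps in a hard MDP |
| $\omega$ | Common overlap of a family of regimens (Appendix E) |

## B Extended related work

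**Privacy of adaptive collection.** Using potential responses as the private input is called Table DP by Azize and Basu (2023). Neel and Roth (2018) make the collection procedure itself private. Asi et al. (2025, Appendix G) show how one changed loss can alter the later behavior of EXP3.

**Sampling tools.** Truncated rejection sampling from logs appears in Dudík et al. (2012). Mandel et al. (2016) use rejection of whole episodes, and also the per-pair queues on which Algorithm 2 is based. Chatterjee and Diaconis (2018) identified $e^{\mathrm{KL}}$ as the sample size for importance sampling; see also Block and Polyanskiy (2023). Theorem 3.1(b) uses amplification by subsampling (Kasiviswanathan et al., 2011). Its use of insensitivity to resampling is related to perfect generalization (Cummings et al., 2016).

**Lower bound tools.** For finitely many distributions, $R$ is the multivariate Chernoff divergence. Mishra et al. (2023) proved that it is the exponent of the common overlap of their product measures, and Lemma E.3(a) is the easy half of their result. The potential in Lemma E.3(b) is in the spirit of exponential weights and of balancing games (Spencer, 1977).

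Theorem 5.4 exploits the accumulation of small confounding over many steps, a phenomenon studied by Namkoong et al. (2020). Jajoo (2026) proves exponential hardness of evaluation under history-dependent logging, without privacy. Our instances are easy once privacy is dropped.

## C Proofs of Theorems 3.1 and 3.2

### C.1 Proof sketch

We compare the thinned log with an ideal log whose law does not involve the logger. The actual law is bounded above, pointwise, by a constant multiple of the ideal law. The reverse bound fails pointwise, but it holds after a sufficiently private algorithm is applied. Accuracy is then proved for the ideal log.

### C.2 Proof of the privacy guarantee

Fix patients $u=(u^1,\dots,u^n)$ and a logger, and let $\mathsf P_u$ be the law of $(Z_1,\dots,Z_n)$. Let $\mathsf Q_u$ be the following product law. Entry $t$ is $\bot$ with probability $1-\gamma$. Otherwise it is the trajectory of $u^t$ under an action sequence drawn from $\nu^{\otimes H}$.

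**Lemma C.1.** *Under (2), $\mathsf P_u\le e^{2\zeta}\mathsf Q_u$ pointwise, and $\mathrm{TV}(\mathsf P_u,\mathsf Q_u)\le\zeta$.*

*Proof.* Put $\eta=\zeta/m$. Condition on the records and thinning coins of the patients before $t$. The states of $u^t$ are functions of her actions. The logger therefore induces a law $\mu$ on $\mathcal A^H$ whose one-step conditionals all lie in $\mathcal P$. By (1), the probability of seeing and keeping the sequence $x$ is $\min\{\mu(x),\gamma\nu^{\otimes H}(x)\}$.

Draw $x\sim\nu^{\otimes H}$. Given $x_{<h}$, the variable $\log[\nu(x_h)/\mu(x_h\mid x_{<h})]$ has mean at most $R$ and lies in an interval of length $B$. By Lemma G.1(a) and (2), the event $\nu^{\otimes H}(x)/\mu(x)>1/\gamma$ has probability at most $\eta$. Hence
$$\sum_x\big(\gamma\nu^{\otimes H}(x)-\mu(x)\big)_+\le\gamma\eta .$$

The conditional law of $Z_t$ thus gives each trajectory at most its ideal mass. It gives $\bot$ mass at most $1-\gamma+\gamma\eta\le(1-\gamma)(1+2\gamma\eta)$, where we used $\gamma\le1/2$. These bounds survive averaging, so they hold conditionally on $Z_{<t}$ alone.

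Multiplying over $t$ gives $\mathsf P_u\le e^{2n\gamma\eta}\mathsf Q_u$. Coupling the entries one at a time gives total variation at most $n\gamma\eta$. Finally, $n\gamma\eta=\zeta$. ∎

*Proof of Theorem 3.1.* Let $u,u'$ differ only in patient $i$. Fix a set of outputs, and let $F(z)$ be the probability that $\mathcal B(z)$ lies in it. Write $\mathsf PF$ for the mean of $F$ under $\mathsf P$.

(a) The laws $\mathsf Q_u$ and $\mathsf Q_{u'}$ differ only in factor $i$, so $\mathsf Q_uF\le e^{\epsilon_0}\mathsf Q_{u'}F+\delta_0$. Apply the total variation bound of Lemma C.1 on both sides.

(b) We use one observation twice. Fix or average all coordinates of $F$ except one, under a product law. Any two values of the resulting function are within a factor $1+\kappa$ of each other. They therefore differ by at most $\kappa$ times its infimum.

First, the $i$th factors of $\mathsf Q_u$ and $\mathsf Q_{u'}$ are within total variation $\gamma$. The observation gives
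$$\mathsf Q_uF\le(1+\gamma\kappa)\,\mathsf Q_{u'}F.\tag{4}$$

Second, write $\mathsf Q=\mathsf Q_{u'}$, $\mathsf P=\mathsf P_{u'}$ and $F_t=\mathbb E_{\mathsf Q}[F\mid Z_{\le t}]$. Given $Z_{<t}$, the variable $F_t$ equals its value at $Z_t=\bot$ with probability at least $1-\gamma$. It always lies within $\kappa F_{t-1}$ of that value. Hence $\mathrm{Var}(F_t\mid Z_{<t})\le\gamma\kappa^2F_{t-1}^2$, and
$$\mathsf Q(F^2)\le(1+\gamma\kappa^2)^n(\mathsf QF)^2\le e^{m\kappa^2}(\mathsf QF)^2\le e\,(\mathsf QF)^2 .$$
The measure $(\mathsf Q-\mathsf P)_+$ is at most $\mathsf Q$ and has mass at most $\zeta$. By Cauchy–Schwarz,
$$\mathsf QF-\mathsf PF\le\sqrt{\zeta\,\mathsf Q(F^2)}\le\sqrt{e\zeta}\;\mathsf QF.\tag{5}$$

Combining Lemma C.1, (4) and (5) gives
$$\mathsf P_uF\le\frac{e^{2\zeta}(1+\gamma\kappa)}{1-\sqrt{e\zeta}}\,\mathsf P_{u'}F\le e^{\gamma\kappa+4\sqrt\zeta}\,\mathsf P_{u'}F.$$
The last step uses $\zeta\le1/16$ and $-\log(1-y)\le2y$ for $0\le y\le1/2$. ∎

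### C.3 Proof of the sub-optimality bound

**Lemma C.2.** *Let $m_h(s,a)\ge0$ be positive on $\mathcal C_h$. Suppose that $|\widetilde N_h(s,a,s')-m_h(s,a)P_h(s'\mid s,a)|\le E$ for all indices. Then the policy computed from (3) satisfies, for every $\pi$,*
$$v^\pi-v^{\widehat\pi}\le4SHE\sum_h\sum_{(s,a)\in\mathcal C_h}\frac{d_h^\pi(s,a)}{m_h(s,a)}.$$

*Proof.* Fix $(h,s,a)$ and abbreviate $m_h=m_h(s,a)$. The numerator in (3) lies between $m_hP_h(s'\mid s,a)-2E$ and $m_hP_h(s'\mid s,a)$. The denominator lies between $m_h$ and $m_h+2SE$. Thus $0\le\underline P_h\le P_h$ entrywise, and on $\mathcal C_h$ the missing mass of the row is at most $4SE/m_h$.

Let $\underline V^\pi\in[0,H]$ be the value function of $\pi$ under $\underline P$, and let $\underline v^\pi=\mathbb E_{d_1}\underline V_1^\pi$. Subtracting the two Bellman equations and unrolling gives
$$v^\pi-\underline v^\pi=\sum_h\mathbb E_\pi\big[(P_h-\underline P_h)\underline V^\pi_{h+1}\big].$$
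This is nonnegative and at most the claimed bound. Since $\widehat\pi$ is optimal for $\underline P$, we have $v^{\widehat\pi}\ge\underline v^{\widehat\pi}\ge\underline v^\pi$. ∎

### C.4 Putting everything together

*Proof of Theorem 3.2.* Replacing one entry of $Z$ changes $N$ by at most $2H$ in $\ell_1$. The Laplace mechanism is therefore $(\epsilon_0,0)$-DP. Theorem 3.1(b) gives end-to-end privacy with parameter $\gamma\kappa+4\sqrt\zeta\le\epsilon$.

Now let the patients be independent $M$-patients. Under the ideal law, $N_h(s,a,s')$ is binomial with mean $m\,d_h^\nu(s,a)P_h(s'\mid s,a)\le m$. By Lemma G.1(b,c), all noisy counts are within $E$ of these means, except with probability $3HS^2Ae^{-\iota}=\beta/2$. Passing to the actual law adds at most $\zeta\le\beta/2$.

Since $\kappa\le1$, we have $\epsilon_0\ge\kappa/2$, and so
$$\frac Em\le\frac{7H\iota}{\sqrt m}+\frac{8H\iota}{\epsilon n}.$$
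Apply Lemma C.2 with $m_h=m\,d_h^\nu$. This is positive on $\mathcal C_h$ because $\nu$ has full support. ∎

## D Proof of Theorem 4.1

### D.1 Proof of the privacy guarantee

For each $h$ and $(s,a)\in\mathcal C_h$, prepare an infinite list of independent draws from $P_h(\cdot\mid s,a)$. Whenever an $M$-patient visits $(h,s,a)$, give her the next unused draw. This generates the log with the correct law.

Let $N^\circ$ count the first $m$ draws of each list, and let it be zero at unreachable pairs. Its law depends only on $M$.

Given the past, each $M$-patient visits a given reachable triple $(h,s,a)$ with probability at least $d_m$. The number of such visits therefore stochastically dominates $\mathrm{Bin}(n-1,d_m)$. By Lemma G.1(b), every list is read at least $m$ times, except with probability $\delta/3$.

On that event $\|N-N^\circ\|_1\le2H$, whoever patient $i$ is. Indeed, at each step she adds at most one retained transition and displaces at most one. Given the lists and the log, the Laplace densities centered at $N$ and $N^\circ$ are then within a factor $e^{\epsilon/2}$.

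The output is thus $(\epsilon/2,\delta/3)$-close to the output computed from $N^\circ$. Comparing two choices of patient $i$ through this common law gives the parameters $\epsilon$ and $(1+e^{\epsilon/2})\delta/3\le\delta$.

### D.2 Proof of the sub-optimality bound

When all patients are $M$-patients, $N=N^\circ$ except with probability $\delta/3$. Apply Lemma G.1(b,c) to $N^\circ$ and the noise, and then Lemma C.2 with $m_h=m\mathbf 1_{\mathcal C_h}$. The sub-optimality is at most $4SH^2E/m$, which has the stated order. ∎

## E Proofs of Theorems 5.1 and 5.2 and Corollary 5.3

### E.1 Proof sketch

A *regimen* is a law on $\mathcal A^\ell$ whose one-step conditionals all lie in $\mathcal P$. The *overlap* of regimens $\mu_1,\dots,\mu_k$ is
$$\omega=\sum_{x\in\mathcal A^\ell}\min_j\mu_j(x).$$
If $\omega$ is small, the treatment sequences can be split into $k$ parts such that regimen $j$ almost never visits part $j$.

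One patient can switch the logger to regimen $j$, and privacy prevents the output from reacting much. While that regimen is in force, we change everyone's responses on part $j$, which the learner almost never sees. After $k$ rounds, all information about the MDP has been erased. It remains to find few regimens with small overlap.

### E.2 The hard instances and the hybrid argument

Let $\Delta\in(0,1/4]$ and $\theta=(\theta_{\ell+1},\dots,\theta_{H-1})\in\mathcal A^L$. The MDP $M_\theta$ starts in state $0$ and has rewards $r_h(s,a)=\mathbf 1\{s=1\}$. At steps $h\le\ell$ and $h=H$, the next state is $0$. At the other steps the next state is $0$ or $1$, with
$$P_h(1\mid s,a)=\tfrac12+\Delta\mathbf 1\{a=\theta_h\}.$$
Let $M_0$ be the same MDP with $\Delta=0$.

Every reachable state has probability at least $1/4$ under every policy, so Assumption 2.2 holds with $d_m=p_{\min}/4$. In $M_\theta$,
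$$v^\star-v^\pi=\Delta L\,\mathrm{err}_\theta(\pi),\qquad \mathrm{err}_\theta(\pi)=\frac1L\sum_{h=\ell+1}^{H-1}\mathbb P_{M_\theta,\pi}(a_h\ne\theta_h).\tag{6}$$

**Lemma E.1.** *If $\theta$ is uniform and independent of $\pi$, then $\mathbb E\,\mathrm{err}_\theta(\pi)\ge1/2$ and $\mathbb P(\mathrm{err}_\theta(\pi)\le1/4)\le e^{-L/8}$.*

*Proof.* Fix $\pi$. The law of $a_h$ depends only on $\theta_{<h}$. Hence $\mathbb P_{M_\theta,\pi}(a_h=\theta_h)$ is a $[0,1]$-valued function of $\theta_{\le h}$, with conditional mean $1/A\le1/2$ given $\theta_{<h}$. The first claim follows, and the second follows from Lemma G.1(a). ∎

**Lemma E.2.** *Let $k\le2^H$ regimens have overlap $\omega$, let $p_0\in\mathcal P$, and put*
$$\xi=\min\big\{n\omega,\ \Delta\sqrt{2nLk\omega}\big\}.$$
*There is a logger that always plays $p_0$ on $M_\theta$-patients and has the following property. For every $(\epsilon,\delta)$-end-to-end DP learner, there is a law $\mathsf O$ on policies, not depending on $\theta$, such that the output law $\mathsf O_\theta$ on $M_\theta$ satisfies*
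$$\mathsf O_\theta f\le e^{k\epsilon}(\mathsf Of+k\delta+\xi),\qquad \mathsf Of\le e^{k\epsilon}(\mathsf O_\theta f+k\delta+\xi)$$
*for every $[0,1]$-valued function $f$.*

*Proof.* **The logger.** For $j\in[k]$, let $z_j$ be the patient who starts in state $1$ and whose next $H$ states spell $j-1$ in binary, whatever her treatments. The logger treats the first patient with $p_0$. If her states are those of $z_j$, it treats each later patient with $\mu_j$ for $\ell$ steps and then with $p_0$. Otherwise it uses $p_0$ throughout. An $M_\theta$-patient starts in state $0$, so she never causes a switch.

**The populations.** Partition $\mathcal A^\ell$ into sets $X_1,\dots,X_k$ by assigning each $x$ to an index that minimizes $\mu_j(x)$. Then $\sum_j\mu_j(X_j)=\omega$.

Let $G_j$ be the law of the following random patient. She stays in state $0$ through her first $\ell$ treatments $x$. Afterwards she responds as in $M_0$ if $x\in X_1\cup\dots\cup X_j$, and as in $M_\theta$ otherwise. Thus $G_0$ gives an $M_\theta$-patient and $G_k$ gives an $M_0$-patient.

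Let $\mathsf O_{i,j}$ be the output law when the first patient is $z_i$ and the others are i.i.d. from $G_j$. Here $z_0$ denotes an independent $M_\theta$-patient. Then $\mathsf O_{0,0}=\mathsf O_\theta$, and $\mathsf O:=\mathsf O_{k,k}$ does not depend on $\theta$.

**Changing the first patient.** The laws $\mathsf O_{j-1,j-1}$ and $\mathsf O_{j,j-1}$ are $(\epsilon,\delta)$-close. To see this, use the same patients $2,\dots,n$ in both experiments, condition on all patients, apply Definition 2.3 and average. The inequality extends from events to $f$ by integrating over level sets.

**Changing the population.** In $\mathsf O_{j,j-1}$ and $\mathsf O_{j,j}$, the later records are i.i.d. with treatment prefixes drawn from $\mu_j$. Given the prefix, the two laws of a record agree unless the prefix lies in $X_j$. The logs are therefore within total variation $n\mu_j(X_j)$.

In addition, $\mathrm{KL}(\mathrm{Ber}(\frac12+\Delta)\|\mathrm{Ber}(\frac12))\le4\Delta^2$. By the chain rule, the logs have divergence at most $4nL\Delta^2\mu_j(X_j)$. By Pinsker's inequality, their total variation is at most $\Delta\sqrt{2nL\mu_j(X_j)}$.

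Summing over $j$, with Cauchy–Schwarz for the second bound, shows that these distances total at most $\xi$. Chaining the $2k$ comparisons in either direction proves the lemma. ∎

### E.3 Regimens with small overlap

Let $p_1,\dots,p_I$ and $w^\star$ be given by Lemma G.2, so that $I\le A$.

**Lemma E.3.** *(a) The regimens $p_1^{\otimes\ell},\dots,p_I^{\otimes\ell}$ have overlap at most $e^{-\ell R}$.*

*(b) There are $c_1,\ell_0>0$, depending only on $\mathcal P$, with the following property. For $\ell\ge\ell_0$ and any integer $K\in[\sqrt\ell,e^\ell]$, there are $IK$ regimens with overlap at most $\exp(-\ell R-c_1\sqrt{\ell\log K})$.*

*Proof.* (a) A minimum is at most a weighted geometric mean. The overlap is therefore at most
$$\Big(\sum_a\prod_ip_i(a)^{w_i^\star}\Big)^\ell=e^{-\ell R}.$$

(b) Put $\lambda=\sqrt{(\log K)/\ell}\le1$ and $\vartheta=c_0\sqrt\lambda$, with $c_0$ from Lemma G.3. We grow a tree of action prefixes and define $K$ strategies on it. Let $g_j(x)$ be the probability that strategy $j$ produces the prefix $x$, starting from $g_j(\emptyset)=1$. Define
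$$\Phi(x)=\Big(\frac1K\sum_jg_j(x)^{-\lambda}\Big)^{-1/\lambda},\qquad y_j(x)=\frac{g_j(x)^{-\lambda}}{\sum_{j'}g_{j'}(x)^{-\lambda}}.$$
These definitions give
$$\min_jg_j(x)=\Phi(x)\,\big(K\max_jy_j(x)\big)^{-1/\lambda}\le\Phi(x).\tag{7}$$

**Step 1: the tree.** Declare $x$ a leaf if $|x|=\ell$ or $\max_jy_j(x)>\vartheta$. Otherwise, split $1,\dots,K$ into $I$ consecutive blocks. Block $i$ ends at the first index where the running sum of the $y_j(x)$ reaches $w_1^\star+\dots+w_i^\star$. Each overshoot lies in $[0,\vartheta]$, so the block masses $w$ satisfy $\|w-w^\star\|_\infty\le\vartheta$.

At $x$, the strategies in block $i$ play $p_i$. By Lemma G.3,
$$\sum_a\Phi(xa)=\Phi(x)\sum_a\Big(\sum_iw_ip_i(a)^{-\lambda}\Big)^{-1/\lambda}\le e^{-R-c_0\lambda}\,\Phi(x).$$
Put $W(x)=\Phi(x)e^{(R+c_0\lambda)|x|}$. Since $W(\emptyset)=1$, induction on the tree gives $\sum_{\text{leaves }x}W(x)\le1$.

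**Step 2: the regimens.** Regimen $(j,i)$ follows strategy $j$ until it reaches a leaf, and plays $p_i$ from then on. Applying part (a) below each leaf gives
$$\omega\le\sum_{\text{leaves }x}e^{-(\ell-|x|)R}\min_jg_j(x).$$
By (7), a leaf of depth $\ell$ contributes at most $W(x)e^{-\ell R}e^{-c_0\lambda\ell}$. Any other leaf has $\max_jy_j(x)>\vartheta$, so it contributes at most $W(x)e^{-\ell R}(K\vartheta)^{-1/\lambda}$. Hence
$$\omega\le e^{-\ell R}\max\big\{e^{-c_0\lambda\ell},\ (K\vartheta)^{-1/\lambda}\big\}.$$

**Step 3: the parameters.** For large $\ell$ we have $\log K\ge1$, so $\vartheta\ge c_0\ell^{-1/4}\ge c_0K^{-1/2}$. Enlarging $\ell_0$ if needed gives $K\vartheta\ge K^{1/3}$. Since $\lambda\ell=(\log K)/\lambda=\sqrt{\ell\log K}$, the claim holds with $c_1=\min\{c_0,1/3\}$. ∎

### E.4 Putting everything together

*Proof of Theorem 5.1.* Use the $k=I\le A$ regimens of Lemma E.3(a), and set
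$$\Delta=\min\Big\{\frac14,\ e^{-A\epsilon}\sqrt{\frac{e^{\ell R}}{128\,nLA}}\Big\}.$$
Then $\xi$ and $k\delta$ are each at most $e^{-A\epsilon}/8$. Apply the second inequality of Lemma E.2 to $f=\mathrm{err}_\theta$ and average over $\theta$. By Lemma E.1,
$$\mathbb E_\theta\,\mathsf O_\theta\,\mathrm{err}_\theta\ge e^{-A\epsilon}\big(\tfrac12-\tfrac18-\tfrac18\big)=\tfrac14e^{-A\epsilon}.$$
By (6), some $\theta$ has expected sub-optimality at least $\Delta Le^{-A\epsilon}/4$. The theorem follows because $4\sqrt{128}<48$. ∎

*Proof of Theorem 5.2.* Set
$$\Delta=\tfrac14,\qquad K=\lceil\sqrt H/\epsilon\rceil,\qquad L=\lceil16A\sqrt H\rceil+24,\qquad \ell=H-1-L.$$
For large $H$, uniformly in $\epsilon\in[e^{-H/2},1]$, we have $\ell\ge2H/3$, $\sqrt\ell\le K\le e^\ell$ and $k:=IK\le2^H$. We also have $k\epsilon\le2A\sqrt H$ and $\log K\ge\frac12\log(H/\epsilon)$.

Take the regimens of Lemma E.3(b), and let $c=c_1/4$. The assumed bound on $n$ gives
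$$e^{k\epsilon}n\omega\le\exp\Big(2A\sqrt H+(L+1)R-\frac{c_1}4\sqrt{H\log(H/\epsilon)}\Big).$$
Since $L=O(\sqrt H)$, this is at most $1/4$ for large $H$.

Apply the first inequality of Lemma E.2 to $f=\mathbf 1\{\mathrm{err}_\theta\le1/4\}$ and average over $\theta$. By Lemma E.1, the average of $\mathsf O_\theta f$ is at most
$$e^{k\epsilon-L/8}+\tfrac14\le e^{-3}+\tfrac14<\tfrac12.$$
By (6), some $\theta$ has expected sub-optimality at least $L/32\ge\sqrt H$. ∎

*Proof of Corollary 5.3.* Since $\nu\ge p_{\min}$, Assumption 2.2 bounds the double sum in Theorem 3.2 by $H/d_m$. Take $\beta=\alpha/(2H)$ and $m=(128SH^3\iota/(\alpha d_m))^2$. Take the least $n\ge\sqrt m/\epsilon$ that satisfies (2).

The expected sub-optimality is then at most $\alpha/2+\beta H=\alpha$. As $m$ is polynomial in $H$ and $\log(H/\epsilon)=O(H)$, we get $\log n\le HR+O(\sqrt{H\log(H/\epsilon)})$. Theorem 5.2 gives the matching lower bound once $\sqrt H>\alpha$.

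For approximate DP, choose a constant $L>48\alpha e^{2A\epsilon}$ in Theorem 5.1. This gives $n^\star>e^{(H-1-L)R}/(AL)$. The upper bound follows from the pure case with budget $\min\{\epsilon,1\}$.

For zCDP we use two facts from Bun and Steinke (2016). First, pure $\epsilon$-DP implies $(\epsilon^2/2)$-zCDP, which gives the upper bound. Second, $\rho$-zCDP implies $(\epsilon,e^{-(\epsilon-\rho)^2/(4\rho)})$-DP for all $\epsilon>\rho$. For a large enough constant $\epsilon$, this meets the condition of Theorem 5.1 and gives the lower bound. ∎

## F Proof of Theorem 5.4

### F.1 Proof sketch

We build one population that looks exactly like an MDP $M_+$ under one logging rule, and exactly like an MDP $M_-$ under another. The two rules have the same visible action frequencies. The first patient decides which rule is used.

### F.2 Proof of the lower bound

**Two MDPs.** Put $p_0=(p+q)/2$ and $L=H-1-\ell$, and fix an action $a^\circ$. Both MDPs have rewards $\mathbf 1\{s=1\}$ and stay in state $0$ through the first $\ell$ treatments. At step $\ell+1$, action $a$ leads to state $1$ with probability $\tau_\pm(a)$ and to state $0$ otherwise. The state never changes afterwards.

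We take $\tau_+(a^\circ)=3/4$, $\tau_+(a)=1/4$ for $a\ne a^\circ$, and $\tau_-=1-\tau_+$. Let $f(\pi)$ be the probability that $\pi$ plays $a^\circ$ at step $\ell+1$. The sub-optimality is $L(1-f)/2$ in $M_+$ and $Lf/2$ in $M_-$.

**The logger.** For $t\ge2$, draw independent uniform schedules $\sigma^t\in\{p,q\}^\ell$. If the first patient starts in state $1$, the logger is *triggered* and uses $\sigma^t_h$ at step $h\le\ell$ of patient $t$. In all other situations it uses $p_0$. After averaging over $\sigma^t$, the prefix $x$ of patient $t$ has law $p_0^{\otimes\ell}$ in both cases.

**A test.** Call step $h$ a match if $\sigma^t_h$ is the member of $\{p,q\}$ that gives $x_h$ the larger probability. Given $x$, the matches are independent. Each has probability $1/2$ without the trigger and, by Bayes' rule, at least $(1+b)/2$ with it.

Let $T(x,\sigma^t)$ indicate that there are at least $(1/2+b/4)\ell$ matches. Let $t_0(x)$ and $t_1(x)$ be its conditional means given $x$, without and with the trigger. Lemma G.1(a) bounds both $t_0(x)$ and $1-t_1(x)$ by $e^{-\ell b^2/8}<1/4$. Therefore
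$$g(x,\sigma^t)=\frac{T(x,\sigma^t)-t_0(x)}{t_1(x)-t_0(x)}\in\big[-\tfrac12,\tfrac32\big].$$
Given $x$, the mean of $g$ is exactly $0$ without the trigger and exactly $1$ with it.

**The patients.** Given the schedules, draw the patients $t\ge2$ independently. Each stays in state $0$ through her first $\ell$ treatments $x$. Her next treatment $a$ moves her to state $1$ with probability
$$(1-g(x,\sigma^t))\,\tau_+(a)+g(x,\sigma^t)\,\tau_-(a),$$
and her state is constant afterwards. The range of $g$ ensures that this number lies in $[0,1]$.

After averaging over the schedules, the visible records of these patients are i.i.d. trajectories under $p_0$. They come from $M_+$ without the trigger and from $M_-$ with it.

**Two privacy steps.** Let $\mathsf O_\pm$ be the output law on $n$ i.i.d. trajectories from $M_\pm$ under $p_0$. Let $z$ be the patient who is always in state $1$. Let $\mathsf O'$ be the output law under the fixed policy $p_0$ when $z$ is followed by independent $M_-$-patients.

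The learner is blind, so its output law depends only on the law of the visible records. In our construction, the output law is therefore $\mathsf O_+$ if the first patient is an $M_+$-patient, and $\mathsf O'$ if she is $z$. Conditioning on the schedules and the patients, applying Definition 2.3 and averaging shows that these two laws are $(\epsilon,\delta)$-close.

Definition 2.3 for the fixed policy $p_0$ shows that $\mathsf O'$ and $\mathsf O_-$ are also $(\epsilon,\delta)$-close. Hence
$$\mathsf O_+f\le e^{2\epsilon}\,\mathsf O_-f+(1+e^\epsilon)\delta.$$
It follows that $\max\{1-\mathsf O_+f,\ \mathsf O_-f\}\ge\frac{1-(1+e^\epsilon)\delta}{1+e^{2\epsilon}}$. Multiplying by $L/2$ proves the theorem. ∎

## G Assisting technical lemmas

**Lemma G.1 (Standard tail bounds).**

*(a) (Azuma–Hoeffding.) Suppose that, given the past, each of $Y_1,\dots,Y_k$ has mean at most $\mu$ and lies in an interval of length $D$. Then $\mathbb P(\sum_jY_j\ge k\mu+y)\le e^{-2y^2/(kD^2)}$ for $y\ge0$.*

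*(b) (Bernstein and Chernoff.) A binomial variable $Y$ with mean $\mu$ satisfies $\mathbb P(|Y-\mu|>\sqrt{2\mu\iota}+\iota)\le2e^{-\iota}$ and $\mathbb P(Y<\mu/2)\le e^{-\mu/8}$.*

*(c) A Laplace variable of scale $\sigma$ exceeds $\sigma\iota$ in absolute value with probability $e^{-\iota}$.*

**Lemma G.2.** *There are distinct $p_1,\dots,p_I\in\mathcal P$, with $2\le I\le A$, and a probability vector $w^\star$ with positive entries, such that the following holds. The function $\Psi(w)=\sum_a\prod_ip_i(a)^{w_i}$ is minimized over the simplex at $w^\star$, with $\Psi(w^\star)=e^{-R}$. Moreover, the center is $\nu(a)=e^R\prod_ip_i(a)^{w_i^\star}\ge p_{\min}$.*

*Proof.* For $R'<R$, the compact convex sets $\{\nu':\mathrm{KL}(\nu'\|p)\le R'\}$, $p\in\mathcal P$, have empty intersection. They lie in a space of dimension $A-1$. By Helly's theorem, some $A$ of them already have empty intersection.

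The radius of an $A$-tuple is continuous on the compact set $\mathcal P^A$ and is at most $R$. Letting $R'\uparrow R$ shows that some tuple has radius exactly $R$.

For this tuple, put $\nu_w(a)=\prod_ip_i(a)^{w_i}/\Psi(w)$. For every $\nu'$,
$$\sum_iw_i\,\mathrm{KL}(\nu'\|p_i)=\mathrm{KL}(\nu'\|\nu_w)-\log\Psi(w).$$
The left side is convex in $\nu'$ and linear in $w$. The minimax theorem gives $R=\max_w(-\log\Psi(w))$. Let $w^\star$ attain this maximum.

For any center $\nu$, the identity gives $R\ge\mathrm{KL}(\nu\|\nu_{w^\star})+R$, so $\nu=\nu_{w^\star}$. Finally, merge repeated distributions and delete those of zero weight. At least two remain, because $R>0$. ∎

**Lemma G.3.** *There is $c_0>0$, depending only on $\mathcal P$, such that for all $\lambda\in(0,1]$ and all probability vectors $w$ with $\|w-w^\star\|_\infty\le c_0\sqrt\lambda$,*
$$\sum_a\Big(\sum_iw_ip_i(a)^{-\lambda}\Big)^{-1/\lambda}\le e^{-R-c_0\lambda}.$$

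*Proof.* We take $c_0\le\min_iw_i^\star/2$, so that $w\ge w^\star/2$ entrywise.

For an action $a$, let $Y_a=-\log p_i(a)$ with $i\sim w$, and let $\varphi_a(\lambda)=\log\mathbb Ee^{\lambda Y_a}$. The second derivative $\varphi_a''$ is the variance of $Y_a$ under exponentially tilted weights. On $[0,1]$ these weights are at least $p_{\min}w_i$, so $\varphi_a''\ge p_{\min}\mathrm{Var}_w(Y_a)$. By Taylor's theorem, the term for $a$ satisfies
$$e^{-\varphi_a(\lambda)/\lambda}\le\Big(\prod_ip_i(a)^{w_i}\Big)\exp\Big(-\frac\lambda2\,p_{\min}\mathrm{Var}_w(Y_a)\Big).$$

Choose $a_0$ with $p_1(a_0)\ne p_2(a_0)$. On $\{w\ge w^\star/2\}$, the quantity $\frac12p_{\min}\mathrm{Var}_w(Y_{a_0})$ is at least some constant $v>0$. The term for $a_0$ makes up at least a $p_{\min}$ fraction of $\Psi(w)$, since $\Psi(w)\le1$. The sum in the lemma is therefore at most
$$\Psi(w)\big(1-p_{\min}(1-e^{-\lambda v})\big)\le\Psi(w)e^{-c'\lambda},\qquad c'=p_{\min}(1-e^{-v}).$$

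The point $w^\star$ is a minimizer of the smooth function $\log\Psi$ in the relative interior of the simplex. Hence $\log\Psi(w)\le-R+C'\|w-w^\star\|_\infty^2$ for some constant $C'$. Choosing $c_0$ small enough that $C'c_0^2+c_0\le c'$ completes the proof. ∎
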